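\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Rk}{\mathcal R}
\newcommand{\Ln}{\mathcal L}
\newcommand{\pl}{\ell^{\mathrm p}}
\newcommand{\op}{o_{\Pp}}
\newcommand{\Op}{O_{\Pp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

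\title{The detection boundary for population size under drift of any degree:\\
from power laws to a square-root barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population of unknown size $N$ is depleted one unit at a time. The first $m$ waiting times are observed, while log testing effort follows an unknown polynomial with $q$ coefficients. For fixed $q$, Berchenko showed that finiteness of the population becomes detectable at $m\asymp N^{2q/(2q+1)}$. We determine the detection boundary for all $1\le q<m\le N$. When $q=o(\sqrt N)$ it is
\[
 m=N\sech^2\frac{\log(N/q^2)+O(1)}{4q+2},
\]
and we find the exact limiting minimax risk throughout the critical window. The restriction on $q$ is sharp. At $q\asymp\sqrt N$ no test is consistent, and the nondegenerate likelihood-ratio limits are not Gaussian. For larger $q$, even the removal of every unit gives asymptotically no power.

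For $q=o(\sqrt m)$, the likelihood-ratio test attains the power envelope uniformly over all population sizes and drifts. The Gaussian formula for the probability of an infinite estimate extends to $q=o(\log N)$. At $q\asymp\log N$ it is replaced by the probability that a random power series stays negative. The same boundary holds for general regular observation families.
\end{abstract}

\section{Introduction}

A flexible nuisance model protects against misspecification, but it can also imitate the effect under study. When both are smooth functions of the same index, each added nuisance coefficient removes part of the signal. We ask how much flexibility a depletion experiment can bear, and how many observations each level of flexibility requires.

In the Jelinski--Moranda (JM) model \citep{jm}, a system starts with $N$ faults, and the failure rate is proportional to the number still present. If testing effort varies, the waiting times are independent with
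\begin{equation}
 X_j\sim\Exp\{e^{g(j)}(1-j/N)\},\qquad j=0,\ldots,m-1.
\label{eq:model}
\end{equation}
We take $g$ to be an unknown polynomial of degree less than $q$, with unrestricted coefficients. The classical model has $q=1$. The limiting model $N=\infty$ has drift but no depletion, and the problem is to tell the two apart.

The likelihood of the classical model and its infinite estimates were studied in \citep{lv,jr}, and asymptotics with $m\asymp N$ in \citep{vanpul}. The closest work to ours is that of Berchenko \citep{ber}. His main result, Theorem~4.3 there, treats regular observation families with a nuisance space of fixed dimension, when $m/N\to0$. Information is then carried by the first Taylor term of the departure that the nuisance space does not absorb. In \eqref{eq:model} this gives a one-sided Gaussian experiment at $m\asymp N^{2q/(2q+1)}$. We know of no result on this boundary when $q$ grows.

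We remove both restrictions. For arbitrary $1\le q<m\le N$, detection is governed by
\begin{equation}
 h=h(m,N,q)=A_q\sqrt m\left(\frac{1-\sqrt{1-m/N}}{1+\sqrt{1-m/N}}\right)^{q},
 \qquad
 A_q=\frac{4^q}{q\sqrt{2q+1}\binom{2q}{q}}\sim\frac{\sqrt{\pi/2}}{q}.
\label{eq:h}
\end{equation}
Consistent tests exist if and only if $h\to\infty$, and all tests are asymptotically powerless if and only if $h\to0$. When $q=o(\sqrt N)$, the smallest attainable sum of error probabilities is $2\Phi(-h/2)+o(1)$. The resulting regimes are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
number of drift coefficients & critical number of failures\\
\hline
$q=o(\log N)$ & $m\asymp N^{2q/(2q+1)}$ \quad(for fixed $q$, see \citep{ber})\\
$q\sim c\log N$ & $m\sim N\sech^2\{1/(4c)\}$\\
$\log N\ll q\ll\sqrt N$ & $N-m\sim N\log^2(N/q^2)/(16q^2)$\\
$q\asymp\sqrt N$ & $N-m=O(1)$; power is nontrivial but never tends to one\\
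$q\gg\sqrt N$ & none; the laws merge even when $m=N$\\
\hline
\end{tabular}
\end{center}

These conclusions cannot be obtained by inserting a large $q$ into the fixed-degree formula. With $N=10{,}000$, the value $h=1$ is reached at about $1{,}030$ failures when $q=1$ and about $9{,}840$ when $q=10$. In the second case the leading Taylor term would call for about $29{,}000$ failures, more than there are faults. That term alone predicts that detection ends at a degree of order $\log N$, whereas it actually ends at order $\sqrt N$.

The use of a residual norm and of matched laws comes from \citep{ber}. Likelihood theory with many parameters goes back to \citep{huber,portnoy,mammen}; see \citep{as,gn} for more recent treatments. A difficulty here is that polynomial designs are unbalanced, with largest leverage of order $q^2/m$. The familiar requirement that dimension times leverage vanish would therefore stop at $q=o(m^{1/3})$. We reach $q=o(\sqrt m)$ by combining Pollard's theorem on Legendre series \citep{pollard} with a perturbation argument due to Meyers \citep{meyers} in elliptic regularity. On the analytic side, geometric decay of Legendre coefficients is classical, and \citep{wang} studies the coefficients of logarithms with a fixed singularity. We need estimates on a discrete grid that remain uniform as the singularity approaches the interval. The scale $\sqrt m$ is well known for polynomials on equispaced points \citep{cr}, and the Hahn-to-Laguerre transition that we meet there appears in \citep{bo}.

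There are three contributions. The main one is the boundary for every degree (Theorem~\ref{thm:main}). The second is a profile-likelihood expansion for regular families with a growing nuisance space (Theorem~\ref{thm:lan}), which also carries the boundary beyond exponential observations. The third is a global analysis of the likelihood in \eqref{eq:model} (Theorem~\ref{thm:inference} and Corollary~\ref{cor:infinite}). It gives the laws of the estimator and of the likelihood-ratio statistic, which \citep{ber} obtains for $q=1$ by a unimodality argument.

Section~\ref{sec:calc} derives the parameter \eqref{eq:h}. Section~\ref{sec:general} treats regular families, and Section~\ref{sec:jm} states the main theorem and its inferential consequences. The longer proofs follow the discussion, in the appendices.

\section{A motivating calculation: polynomial effort drift}
\label{sec:calc}

\subsection{Exact residual norm}

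We write $\|\cdot\|_t$ for the $\ell^t$ norm on $\R^m$ and for the induced operator norm. Let $S\subset\R^m$ consist of the polynomials of degree less than $q$, evaluated at $0,\ldots,m-1$. Let $\Pi$ be the orthogonal projection onto $S$. With $\rho=1/N$, put
\[
 a_j=\log(1-\rho j),\qquad d=(\Id-\Pi)a,\qquad H=\|d\|_2,\qquad \lambda=q^2/m .
\]
These quantities make sense for all real $N\in[m,\infty]$. The finite law with log rates $g+a$ is \emph{matched} with the limiting law with log rates $g+\Pi a$. Their log rates differ by $d$. The minimax risk over tests $\psi$ is
\[
 \Rk=\inf_\psi\Bigl\{\sup_{g\in S}\Ee_{\infty,g}\psi+\sup_{g\in S}\Ee_{N,g}(1-\psi)\Bigr\}.
\]

\begin{proposition}[Risk and residual norm]
\label{prop:risk}
Matched laws are within total variation distance $(1-e^{-H^2/4})^{1/2}$, and
\[
 1-(1-e^{-H^2/4})^{1/2}\le\Rk\le\{1+3H^2/(2\pi^2)\}^{-1}.
\]
\end{proposition}

\begin{proof}
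The Hellinger affinity of matched laws is $\prod_j\sech(d_j/2)\ge e^{-H^2/8}$. This gives the first claim and the lower bound. For the upper bound, the law of $-\sum_jd_j\log X_j/H$ is free of $g$. Its variance is $v=\pi^2/6$, and its mean is $0$ or $H$ under the two hypotheses. If its densities $f_0,f_1$ are at total variation distance $\delta$, then by Cauchy--Schwarz
\[
 H^2=\Bigl\{\int(t-H/2)(f_1-f_0)\,dt\Bigr\}^2\le2\delta\,(2v+H^2/2).
\]
Finally $\Rk\le1-\delta$.
\end{proof}

The discrete Chebyshev polynomials $Q_k(x)={}_3F_2(-k,k+1,-x;1,1-m;1)$, $k<m$, are orthogonal on $\{0,\ldots,m-1\}$. They satisfy $Q_k(0)=1$ and $\sum_xQ_k(x)^2=1/\omega_k$, where \citep[Section~9.5]{kls}
\[
 \omega_k=\frac{2k+1}{m}\prod_{i=1}^k\frac{m-i}{m+i}.
\]

\begin{proposition}[Exact residual]
\label{prop:exact}
For $1\le k<m$ define
\[
 \Gamma_k(w)=(1-w)^k\sum_{i=0}^{m-1-k}\binom{i+k}{k}\frac{\binom{m-1-i}{k}}{\binom{m-1}{k}}w^i,
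 \qquad
 c_k=\int_0^1\frac{w^{N-m}\,\Gamma_k(w)}{\log(1/w)}\,dw .
\]
Then $d_{m-1-x}=-\sum_{k=q}^{m-1}\omega_kc_kQ_k(x)$ and $H^2=\sum_{k=q}^{m-1}\omega_kc_k^2$. In particular, $H$ is strictly increasing in $\rho$.
\end{proposition}

\begin{proof}
The polynomial $\binom{i+k}{k}\binom{m-1-i}{k}$ in $i$ has degree $2k$ and vanishes at $-k,\ldots,-1$ and at $m-k,\ldots,m-1$. So for $0\le x<m$ the coefficient of $w^x$ in $\Gamma_k$ is a multiple of its $k$th backward difference. This coefficient is a polynomial of degree $k$ in $x$, equal to one at $x=0$. It is orthogonal to all lower degrees because $\Gamma_k$ has a zero of order $k$ at $w=1$. Hence $\Gamma_k(w)=\sum_xQ_k(x)w^x$. Now apply $\log y=\int_0^1(1-w^{y-1})\,dw/\log(1/w)$ with $y=N-m+1+x$.
\end{proof}

\subsection{Where the information parameter comes from}

Put $x_j=2j/m-1$ and
\begin{equation}
 z=\frac{2N}m-1=\cosh\xi,\quad \xi\ge0,\qquad r=e^{-\xi},\qquad\text{so that}\qquad
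 \frac mN=\sech^2\frac\xi2=\frac{4r}{(1+r)^2}.
\label{eq:xi}
\end{equation}
Then $a_j=\log(z-x_j)-\log(z+1)$ and $h=A_q\sqrt m\,r^q$. Let $\phi_k$ be the Legendre polynomials, orthonormal for the uniform probability on $[-1,1]$.

\begin{lemma}[Legendre coefficients of depletion]
\label{lem:legendre}
For $k\ge1$ and $V_k\sim\mathrm{Beta}(k,3/2)$,
\[
 \beta_k:=-\frac12\int_{-1}^1\log(z-x)\phi_k(x)\,dx=A_kr^k\,\Ee\sqrt{1-r^2V_k}.
\]
\end{lemma}

\begin{proof}
Rodrigues' formula and $k$ integrations by parts give $\beta_k=\sqrt{2k+1}\,(2k)^{-1}\int_{-1}^1F^k$, with $F(x)=(1-x^2)/\{2(z-x)\}$. The supremum of $F$ is $r$. For $0<y<r$, the set $\{F>y\}$ is an interval of length $2(1-2zy+y^2)^{1/2}=2\{(1-y/r)(1-ry)\}^{1/2}$. Integrating over the levels $y=rv$ yields
\[
 \beta_k=\sqrt{2k+1}\,r^k\int_0^1v^{k-1}\sqrt{(1-v)(1-r^2v)}\,dv .
\]
It remains to note that $\sqrt{2k+1}\,\mathrm B(k,3/2)=A_k$.
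\end{proof}

The lemma suggests that $\beta_{q+l}\approx A_qr^{q+l}\sqrt{1-r^2}$, and hence that $H^2\approx m\sum_{k\ge q}\beta_k^2\approx h^2$. Lemma~\ref{lem:geometry} proves this, with relative error $O\{\lambda+(q\xi)^{-1}\}$. The first surviving Taylor term gives instead $A_q\sqrt m\,(m/4N)^q$, which is smaller than $h$ by the factor $(1+r)^{2q}$. It is thus accurate exactly when $qm/N\to0$. For $q=1$ and $q=2$ it reduces to the parameters $m^{3/2}/(\sqrt{12}\,N)$ and $m^{5/2}/(\sqrt{720}\,N^2)$ of \citep{ber}.

\section{Contact with a growing nuisance space}
\label{sec:general}

\subsection{Setting and assumptions}

Let $\{P_\theta:\theta\in\Theta\}$ be a family indexed by an open interval, with common support and log densities $\ell_\theta$. Let $K$ be a compact interval, and $U\subset\Theta$ a compact interval containing $K$ in its interior.
\begin{enumerate}
\item[(R1)] The map $\theta\mapsto\ell_\theta(y)$ is concave on $\Theta$ and $C^3$ on $U$. On $U$ we have $\Ee_\theta\dot\ell_\theta=0$ and $\Ee_\theta\dot\ell_\theta^2=-\Ee_\theta\ddot\ell_\theta=I(\theta)$, where $I$ is continuous and $0<I_-\le I\le I_+$.
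\item[(R2)] There is $M(y)\ge1$ with $\sup_U(|\dot\ell_\theta|+|\ddot\ell_\theta|+|\ell^{(3)}_\theta|)\le M$ and $\sup_U\Ee_\theta M^{10}<\infty$.
\end{enumerate}
We set $\ell_\theta=-\infty$ outside $\Theta$. Both conditions hold for exponential observations parametrized by log rate, and for regular natural exponential families.

In this section $S$ is any subspace of $\R^m$ and $a$ is any vector, and both may depend on $m$. Define $\Pi$, $d$ and $H$ as before, and let $\tau=(\Pi_{jj})_j$ be the vector of leverages. We observe independent $Y_j\sim P_{\theta^0_j}$ with $\theta^0\in K^m$, and wish to test $\theta^0\in S$ against $\theta^0\in a+S$. Put
\[
 \pl(a)=\sup_{g\in S}\sum_j\ell_{g_j+a_j}(Y_j),\quad
 L(v)=\sum_j\ell_{\theta^0_j+v_j}(Y_j),\quad
 \Lambda(a)=\sup_{g\in S}L(a+g)-\sup_{g\in S}L(g).
\]
The function $\Lambda$ is concave, vanishes at zero, and satisfies $\Lambda(a)=\Lambda(d)$. If $\theta^0\in S$ then $\Lambda(a)=\pl(a)-\pl(0)$. If $\theta^0\in a+S$ then $\Lambda(-a)=\pl(0)-\pl(a)$.

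Let $\sigma_j=\dot\ell_{\theta^0_j}(Y_j)$ and $D=\diag\{I(\theta^0_j)\}$. As in \citep{ber}, let $d^I$ be the residual of $a$ after $D$-orthogonal projection onto $S$, and put $H_I^2=\ip{d^I}{Dd^I}$. Both $H$ and $H_I$ are distances from $a$ to $S$, so $I_-H^2\le H_I^2\le I_+H^2$.

\begin{definition}[Admissible curves]
\label{def:adm}
Let $a(u)$ be an absolutely continuous curve in $\R^m$, defined on a compact interval and starting at zero. Let $\Ln_t=\int\|d'(u)\|_t\,du$ be the $\ell^t$ length of its residual. A sequence of such curves is \emph{admissible} if $\|\Pi\|_3=O(1)$ and, for every $s\in(2,3)$ with conjugate exponent $s'$,
\begin{equation}
 (1+\Ln_2)^2\Bigl\{\|\tau\|_s^{1/2}+\sup_u\|d(u)\|_s\Bigr\}+\|\tau\|_s\,\Ln_{s'}\longrightarrow0 .
\label{eq:adm}
\end{equation}
\end{definition}

Admissibility involves neither the observation family nor a Taylor expansion of the departure.

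\subsection{The profile likelihood}

\begin{theorem}[Profile likelihood in growing dimension]
\label{thm:lan}
Assume (R1) and (R2). For any admissible curves and any sequence $\theta^0\in K^m$,
\begin{equation}
 \sup_u\Bigl|\Lambda\{a(u)\}-\ip{d^I(u)}{\sigma}+\tfrac12H_I(u)^2\Bigr|=\op(1).
\label{eq:lan}
\end{equation}
The same holds with $L\{d^I(u)\}-L(0)$ in place of $\Lambda\{a(u)\}$. The maximizer $\hat v$ of $L$ on $S$ satisfies $\|\hat v\|_\infty=\op(1)$.
\end{theorem}

\begin{corollary}[Merging, Gaussian limit and separation]
\label{cor:tri}
Assume (R1) and (R2).
\begin{enumerate}
\item If $H\to0$ and $\theta^0\in S\cap K^m$, the laws with parameters $\theta^0$ and $\theta^0+d\in a+S$ merge in total variation.
\item Suppose that $a$ lies on an admissible curve, $\theta^0\in S\cap K^m$ and $H_I\to h_0\in(0,\infty)$. Let $\widehat H$ be $H_I$ evaluated at the null maximum likelihood estimate, and let $\widehat\Delta=\{\pl(a)-\pl(0)\}/\widehat H+\widehat H/2$. Then $\widehat\Delta\Rightarrow\mathcal N(0,1)$ under $\theta^0$ and $\widehat\Delta\Rightarrow\mathcal N(h_0,1)$ under $\theta^0+d^I$. The log likelihood ratio of these two laws is $h_0\widehat\Delta-h_0^2/2+\op(1)$.
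\item If $H\to\infty$ and the segment from $0$ to $a/H$ is admissible, then $\Lambda(\pm a)\to-\infty$ in probability. Hence the test that rejects when $\pl(a)>\pl(0)$ has vanishing errors, uniformly over $S\cap K^m$ and $(a+S)\cap K^m$.
\end{enumerate}
\end{corollary}

\begin{remark}[Fixed dimension]
The designs and departures of \citep[Theorem~4.3]{ber} are admissible. There $|\Pi_{ij}|\le C/m$, so $\|\Pi\|_3=O(1)$ and $\|\tau\|_s=O(m^{-1/s'})$. Contact order $q$ gives $\|\partial_\rho d\|_\infty\le Cm^q\rho^{q-1}$. On the range $(m\rho)^q=O(m^{-1/2})$ we get $\Ln_t=O(m^{1/t-1/2})$, and \eqref{eq:adm} follows. The wider scope has a price: (R2) asks for more moments than \citep{ber} does.
\end{remark}

\section{Sharp JM consequences for every degree}
\label{sec:jm}

\subsection{Main theorem}

We return to \eqref{eq:model}. Let $\mathrm L_x$ denote the Laguerre polynomial of degree $x$, and define
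\[
 \Psi_n(t)=\int_0^1\frac{w^n\exp\{-tw/(1-w)\}}{(1-w)\log(1/w)}\,dw,\qquad t>0 .
\]

\begin{theorem}[Detection boundary for every degree]
\label{thm:main}
Along any sequence of integers $1\le q<m\le N$ with $N\to\infty$,
\[
 \Rk\to0\iff h\to\infty,\qquad\qquad \Rk\to1\iff h\to0 .
\]
In the latter case matched laws merge in total variation. Moreover:
\begin{enumerate}
\item If $q^2/N\to0$ and $h\to h_0\in[0,\infty]$, then $\Rk\to2\Phi(-h_0/2)$.
\item If $q^2/N\to\kappa\in(0,\infty)$, then $\liminf\Rk>0$, and $\Rk\to1$ if and only if $N-m\to\infty$. If $N-m=n$ is fixed, then $H^2\to\int_\kappa^\infty\Psi_n(t)^2e^{-t}dt$. Under the limiting model, the log likelihood ratio of matched laws then converges in distribution to
\begin{equation}
 \sum_{x=0}^\infty\bigl\{d^*_x-(e^{d^*_x}-1)E_x\bigr\},
 \qquad
 d_x^*=-\int_\kappa^\infty\Psi_n(t)\,\mathrm L_x(t)\,e^{-t}dt,
\label{eq:nongauss}
\end{equation}
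where the $E_x$ are independent $\Exp(1)$. This limit is not Gaussian.
\item If $q^2/N\to\infty$, then $\Rk\to1$, even when $m=N$.
\end{enumerate}
\end{theorem}

Since $h\asymp\sqrt N/q$ at $m=N$, some choice of $m$ permits consistent detection if and only if $q=o(\sqrt N)$.

\begin{corollary}[Critical number of failures]
\label{cor:scale}
Define $w\le\log(N/q^2)$ by
\[
 m=N\sech^2\frac{\log(N/q^2)-w}{4q+2}.
\]
Then $\Rk\to0$ if and only if $w\to\infty$, and $\Rk\to1$ if and only if $w\to-\infty$. If $q=o(\sqrt N)$ and $h\to h_0\in(0,\infty)$, then
\begin{align*}
 m&\sim\Bigl\{h_0^2q^2(2q+1)\tbinom{2q}{q}^2\Bigr\}^{1/(2q+1)}N^{2q/(2q+1)}&&\text{if }q/\log N\to0,\\
 m&\sim N\sech^2\{1/(4c)\}&&\text{if }q/\log N\to c\in(0,\infty),\\
 N-m&\sim N\log^2(N/q^2)/(16q^2)&&\text{if }q/\log N\to\infty .
\end{align*}
\end{corollary}

\begin{proof}
By \eqref{eq:xi}, $h^2=4NA_q^2r^{2q+1}/(1+r)^2$. Thus $w=\log(N/q^2)-(2q+1)\xi=2\log h+O(1)$. In the three cases $\xi$ tends to $\infty$, $1/(2c)$ and $0$. For the first use $m^{2q+1}=(h/A_q)^2(4N)^{2q}(1+r)^{-4q}$, and for the others use \eqref{eq:xi}.
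\end{proof}

\begin{corollary}[Other observation families]
\label{cor:families}
Let $Y_j\sim P_{g(j)+\log(1-j/N)}$ with $\deg g<q$, for a family satisfying (R1) and (R2). Part 1 of Corollary~\ref{cor:tri} applies if $h\to0$, and part 3 applies if $h\to\infty$. If $q=o(\sqrt N)$ and $h\asymp1$, then $I_-+o(1)\le H_I^2/h^2\le I_++o(1)$, and part 2 applies whenever $H_I$ converges.
\end{corollary}

\subsection{Likelihood inference}

Let $\pl_N$ be the profile log likelihood in \eqref{eq:model}. Let $\widehat N$ maximize it over $\{m,m+1,\ldots,\infty\}$, and put $W=2(\pl_{\widehat N}-\pl_\infty)$. The real population size at which $h=u$ is
\[
 N(u)=m\cosh^2\Bigl\{\frac1{2q}\log\frac{A_q\sqrt m}{u}\Bigr\},\qquad 0\le u\le A_q\sqrt m .
\]
Define the statistic $\Delta_m=\pl_{N(1)}-\pl_\infty+\tfrac12$.

\begin{theorem}[Likelihood process, estimator and optimal test]
\label{thm:inference}
Let $q^2/m\to0$.
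\begin{enumerate}
\item Suppose that the true size $N\le\infty$ satisfies $h\to h_0\in[0,\infty)$, with arbitrary drifts. Then $\Delta_m\Rightarrow\mathcal N(h_0,1)$ and, for every $u_0<\infty$,
\begin{gather}
 \sup_{0\le u\le u_0}\bigl|\pl_{N(u)}-\pl_\infty-u\Delta_m+u^2/2\bigr|=\op(1),\label{eq:process}\\
 h(m,\widehat N,q)=(\Delta_m)_++\op(1),\qquad W=(\Delta_m)_+^2+\op(1).\label{eq:mle}
\end{gather}
\item Let $0<\alpha<1/2$ and $c_\alpha=\Phi^{-1}(1-\alpha)$. Then
\[
 \sup_{N\in\{m,m+1,\ldots,\infty\}}\ \sup_{g\in S}\ \bigl|\Pp_{N,g}(W>c_\alpha^2)-\Phi\{h(m,N,q)-c_\alpha\}\bigr|\longrightarrow0 .
\]
Any tests of asymptotic level $\alpha$, uniformly in $g$, have power at most $\Phi(h-c_\alpha)+o(1)$, uniformly in $N$ and $g$.
\end{enumerate}
\end{theorem}

In particular $W$ keeps Chernoff's null limit $\frac12\delta_0+\frac12\chi_1^2$ \citep{chernoff}. The event $\{\widehat N=\infty\}$ is more delicate, because \eqref{eq:mle} does not distinguish it from a finite estimate with very small $h$.

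\begin{corollary}[Infinite estimates]
\label{cor:infinite}
Let $m\to\infty$, $h\to h_0\in[0,\infty)$ and $q/\log m\to c\in[0,\infty)$. Put $r_0=e^{-1/(2c)}$, with $r_0=0$ if $c=0$. For independent standard normal $Z_l$, let
\[
 F(x)=\sum_{l\ge0}Z_lx^l+\frac{h_0\sqrt{1-r_0^2}}{1-r_0x}.
\]
Then $\Pp_{N,g}(\widehat N=\infty)\to\Pp\{F(x)<0\text{ for all }x\in[0,r_0]\}$. The limit equals $\Phi(-h_0)$ if $c=0$ and is strictly smaller if $c>0$.
\end{corollary}

The case $q=1$ is due to \citep{ber}. For $h_0=0$ the limit is a persistence probability of the kind studied for random polynomials in \citep{dpsz}.

\section{Discussion}

Contact order describes the information in a depletion experiment as long as $qm/N\to0$. Beyond that range, information is determined by the distance from the observed segment to the singularity of $\log(1-j/N)$ at $j=N$, which $\xi$ measures. A logarithmic number of drift coefficients already forces the experimenter to remove a positive fraction of the population. At $q\asymp\sqrt N$ the residual concentrates on the last few waiting times, so there is too little averaging for a Gaussian limit or a consistent test.

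Three questions are left open. In part 2 of Theorem~\ref{thm:main} with $N-m$ fixed, we show that the minimax risk stays away from zero and one, but we do not identify its limit. We do not determine $\Pp(\widehat N=\infty)$ when $q\gg\log m$. Finally, we have not tried to find the weakest moment condition in (R2).

\appendix

\section{Proof of Theorem~\ref{thm:lan} and Corollary~\ref{cor:tri}}

Put $\zeta_j=-\ddot\ell_{\theta_j^0}(Y_j)-I(\theta_j^0)$, $B=\diag(\zeta_j)$, $M_j=M(Y_j)$ and $M=\diag(M_j)$. Then $\Ee\zeta_j=0$ and $|\zeta_j|\le CM_j$. Powers of vectors are taken coordinatewise. For small $\|v\|_\infty$,
\begin{equation}
 \nabla L(v)=\sigma-Dv-Bv+R(v),\qquad |R_j(v)|\le M_jv_j^2/2 .
\label{eq:grad}
\end{equation}

\paragraph{Step 1: choice of exponent.}
Let $G$ be the inverse of $\Pi D\Pi$ on $S$, extended by zero on $S^\perp$. Then
\[
 G=I_+^{-1}\sum_{k\ge0}\{\Pi(\Id-D/I_+)\}^k\,\Pi .
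\]
We have $\|\Pi\|_2\le1$ and $\|\Pi\|_3\le C$. By the Riesz--Thorin theorem we can therefore fix $s\in(2,15/7)$ such that $\|\Pi\|_s(1-I_-/I_+)$ is bounded by a constant less than one. This is Meyers' argument. It shows that $G$ is bounded on $\ell^s$, and by symmetry on $\ell^{s'}$. Since $d^I=(\Id-GD)d$, condition \eqref{eq:adm} holds for this $s$ with $d^I$ in place of $d$. In Steps 2--5 we write $d$ for $d^I$ and $\Ln_t$ for its lengths.

Put $\varepsilon=\|\tau\|_s\to0$. From $0\preceq G\preceq C\Pi$ and $G^2\preceq C\Pi$ we get $0\le G_{jj}\le C\tau_j$ and $\sum_kG_{jk}^2\le C\tau_j$. We also use $\sum_j\Pi_{ij}^2=\tau_i$ and $\Pi_{ij}^2\le\tau_i\tau_j$.

\paragraph{Step 2: random multipliers.}
Let $\Xi$ be diagonal, with independent centered entries whose fourth moments are bounded. Only paired indices contribute to the expected trace, so
\[
 \Ee\tr(\Pi\Xi\Pi)^4\le C\sum_{i,j}\tau_i\tau_j\Pi_{ij}^2\le C\sum_j\tau_j^3\to0 .
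\]
Taking $\Xi=B$ and $\Xi=M^{5/2}-\Ee M^{5/2}$ gives $\|\Pi B\Pi\|_2=\op(1)$ and $\|M^{5/4}\Pi\|_2=\Op(1)$. Stein's interpolation theorem \citep{stein}, applied to $z\mapsto M^{5(1-z)/4}\Pi$ at $z=1/5$, gives
\[
 \|M\Pi\|_{15/7}\le\|M^{5/4}\Pi\|_2^{4/5}\,\|\Pi\|_3^{1/5}=\Op(1).
\]
Hence also $\|\Pi B\Pi\|_{15/7}=\Op(1)$. Interpolating between $2$ and $15/7$,
\begin{equation}
 \|M\Pi\|_t=\Op(1),\qquad\|\Pi B\Pi\|_t=\op(1),\qquad t\in\{2,s\}.
\label{eq:mult}
\end{equation}

\paragraph{Step 3: the linearized estimate.}
Let $b=G\sigma$. The Marcinkiewicz--Zygmund inequality gives $\Ee|b_j|^{3s}\le C\tau_j^{3s/2}$. By H\"older's inequality, $\Ee\|Mb^2\|_s^s\le C\varepsilon^s$. In particular $\|b\|_\infty=\Op(\varepsilon^{1/2})$.

The mean $\mu=\Ee(Bb)$ satisfies $|\mu_j|=G_{jj}|\Ee\zeta_j\sigma_j|\le C\tau_j$. For deterministic $v$, split $\ip v{Bb}=\sum_{j,k}v_jG_{jk}\zeta_j\sigma_k$ into its diagonal and its two triangular parts. After centering, each is a martingale sum. Burkholder's inequality, applied twice to the triangular parts, gives
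\begin{equation}
 \bigl(\Ee\ip{v}{Bb-\mu}^4\bigr)^{1/2}\le C\sum_{j,k}v_j^2G_{jk}^2\le C\sum_jv_j^2\tau_j .
\label{eq:bilinear}
\end{equation}
Apply this to the rows of $\Pi$. By Jensen's and Young's inequalities,
\[
 \Ee\|\Pi(Bb-\mu)\|_s^s\le C\sum_i\Bigl(\sum_j\Pi_{ij}^2\tau_j\Bigr)^{s/2}
 \le C\sum_{i,j}\Pi_{ij}^2\tau_i^{s/2-1}\tau_j^{s/2}
 \le C\sum_{i,j}\Pi_{ij}^2(\tau_i^{s-1}+\tau_j^{s-1})=2C\varepsilon^s .
\]
Therefore $\|\Pi Bb\|_s+\|Mb^2\|_s=\Op(\varepsilon)$.

\paragraph{Step 4: the null estimate.}
For $w\in S$ put $T(w)=G\{-Bb-Bw+R(b+w)\}$. By \eqref{eq:mult} and $\|Mw^2\|_s\le\|M\Pi\|_s\|w\|_s^2$,
\[
 \|T(w)\|_s\le\varrho+\op(1)\|w\|_s+\Op(1)\|w\|_s^2,\qquad\varrho=\Op(\varepsilon),
\]
where the random coefficients do not depend on $w$. With probability tending to one, $T$ maps $\{w\in S:\|w\|_s\le2\varrho\}$ continuously into itself. Brouwer's theorem then gives a fixed point $w$. By \eqref{eq:grad}, $\hat v=b+w$ solves $\Pi\nabla L(\hat v)=0$, so it maximizes the concave function $L$ on $S$. Moreover
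\[
 \|\hat v\|_\infty=\Op(\varepsilon^{1/2}),\qquad\|Bw\|_s+\|R(\hat v)\|_s=\Op(\varepsilon).
\]
The Hessian on $S$ at $\hat v$ is $-\Pi D\Pi+\op(1)$ in operator norm, by \eqref{eq:mult}. So the maximizer is unique with probability tending to one.

\paragraph{Step 5: expansion along the curve.}
Since $\ip d{D\hat v}=0$,
\[
 \ip d{\nabla L(\hat v)}-\ip d\sigma=-\ip d{Bb-\mu}+\ip d{R(\hat v)-Bw-\mu}.
\]
The last term is $\Op(\varepsilon\Ln_{s'})$, uniformly in $u$. Integrating \eqref{eq:bilinear} with $v=d'(u)$ shows that the supremum of the other term is $\Op(\varepsilon^{1/2}\Ln_2)$. Both are $\op(1)$. Integrating second-moment bounds along the curve in the same way gives
\[
 \Ee\sup_u\|\Pi Bd\|_2\le C\varepsilon^{1/2}\Ln_2,\quad
 \Ee\sup_u|\ip d{Bd}|\le C\Ln_2\sup_u\|d\|_\infty,\quad
 \Ee\sup_u\|Md\|_2\le C\Ln_2 .
\]
Let $y\in S$ with $\|y\|_2\le1$, so that $\|y\|_\infty\le\varepsilon^{1/2}$. Expand $L(\hat v+d+y)$ about $\hat v$, using $-(D+B)$ for the Hessian. The error is at most
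\[
 (\|\hat v\|_\infty+\|d+y\|_\infty)\,\|M(d+y)\|_2^2
 =\Op\bigl\{(\varepsilon^{1/2}+\sup_u\|d\|_s)(1+\Ln_2)^2\bigr\}=\op(1).
\]
Thus, uniformly in $u$ and $y$,
\[
 L(\hat v+d+y)-L(\hat v)=\ip d\sigma-\tfrac12H_I^2-\tfrac12\ip y{Dy}+\op(1).
\]
With probability tending to one, the values on $\|y\|_2=1$ lie below the value at $y=0$. By concavity the supremum over $y\in S$ is then attained in the unit ball, and \eqref{eq:lan} follows. The same expansion about $0$, with $y=0$, treats $L(d)-L(0)$. \qed

\paragraph{Proof of Corollary~\ref{cor:tri}.}
In part 1, Taylor's theorem bounds the Kullback--Leibler divergence by $CH^2$.

In part 2, $\|d^I\|_3\to0$, so $\ip{d^I}\sigma/H_I\Rightarrow\mathcal N(0,1)$ by Lyapunov's theorem. Also $\widehat H/H_I\to1$ in probability, because $\|\hat v\|_\infty=\op(1)$ and $I$ is uniformly continuous on $U$. Theorem~\ref{thm:lan} and Le Cam's first and third lemmas \citep[Chapter~6]{vdv} give the claims.

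In part 3, fix $c>0$. Theorem~\ref{thm:lan} gives $\Lambda(\pm ca/H)\le c\,\Op(1)-I_-c^2/2+\op(1)$, where the $\Op(1)$ term is free of $c$. When the left side is negative and $H\ge c$, concavity gives $\Lambda(\pm a)\le\Lambda(\pm ca/H)$. Let $c\to\infty$. Uniformity holds because the sequence $\theta^0$ is arbitrary. \qed

\section{Polynomial approximation on the index grid}

From now on $S$ and $a$ are as in Section~\ref{sec:calc}, and $d'=\partial_\rho d$. We identify a function on $[-1,1]$ with its vector of values at the $x_j$. Constants do not depend on $m$, $N$ or $q$.

\begin{lemma}[A bound for all degrees]
\label{lem:fejer}
There are vectors $k_y$, $y>1$, such that $\partial_zd=(\Id-\Pi)k_z$ and
\[
 \int_z^\infty\|k_y\|_t\,dy\le C\lambda^{-1/t}\{1+\lambda(N-m)\}^{-3/4},\qquad 3/2\le t\le3 .
\]
In particular $H\le C\lambda^{-1/2}\{1+\lambda(N-m)\}^{-3/4}$.
\end{lemma}

\begin{proof}
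Let $T_{q+1}$ be the Chebyshev polynomial. Consider the Fej\'er polynomial $p(x)=\{1-T_{q+1}(x)\}/\{(q+1)^2(1-x)\}$, which has degree $q$. On $[-1,1]$ we have $0\le p(x)\le\min[1,2/\{q^2(1-x)\}]$. All derivatives of $T_{q+1}$ at $1$ are nonnegative, and $T_n''(1)=n^2(n^2-1)/3$. Hence $p(y)\ge1+q^2(y-1)/6$ for $y\ge1$.

Put $k_y(x)=p(x)/\{p(y)(y-x)\}$. It differs from $1/(y-x)$ by a polynomial of degree less than $q$, which proves the formula for $\partial_zd$. Write $v=q^2(y-1)$ and $b_j=q^2(1-x_j)=2\lambda(m-j)$. Since $v+b_j\ge v^{3/4}b_j^{1/4}$,
\[
 0\le k_y(x_j)\le\frac{q^2}{v^{3/4}(1+v/6)}\;b_j^{-1/4}\min(1,2/b_j).
\]
The $t$th power of $b^{-1/4}\min(1,2/b)$ is decreasing and integrable on $(0,\infty)$, so its sum over the $b_j$ is at most $C/\lambda$. Now integrate over $v\ge2\lambda(N-m)$.
\end{proof}

Write $|f|_t=(\frac12\int_{-1}^1|f|^t)^{1/t}$. For absolutely continuous $f$, comparison on each grid cell gives
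\begin{equation}
 \Bigl|\frac1m\sum_jf(x_j)-\frac12\int_{-1}^1f\Bigr|\le\frac1m\int_{-1}^1|f'| .
\label{eq:quad}
\end{equation}
We use three classical facts.
\begin{itemize}
\item Markov's inequality in $L^t$: $|g'|_t\le C_tn^2|g|_t$ for polynomials of degree at most $n$ and $t\ge1$ \citep{hst}.
\item The Legendre partial-sum operators are uniformly bounded on $L^t[-1,1]$ for $4/3<t<4$ \citep{pollard}.
\item $\phi_k(x)^2\le\min\{2k+1,\,C(1-x^2)^{-1/2}\}$ on $[-1,1]$ \citep[Chapter~7]{szego}.
\end{itemize}
Below, $\lambda_0$ is a sufficiently small absolute constant.

\begin{lemma}[Projection and leverages]
\label{lem:design}
If $\lambda\le\lambda_0$, then $\|\Pi\|_3=\|\Pi\|_{3/2}\le C$, and $\|\tau\|_s\le C_s\lambda^{1/s'}$ for $s>2$.
\end{lemma}

\begin{proof}
For $g,v\in S$ and $t\in\{3/2,2,3\}$, \eqref{eq:quad} and Markov's inequality give
\[
 \|g\|_t^t=m|g|_t^t\{1+O(\lambda)\},\qquad
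 \Bigl|m^{-1}\ip gv-\tfrac12{\textstyle\int}gv\Bigr|\le C\lambda|g|_3|v|_{3/2}.
\]
Given $y\in\R^m$, let $g=\Pi y$, and let $v$ be the Legendre partial sum of $g|g|$ of degree $q-1$. Then $\frac12\int gv=|g|_3^3$, and $|v|_{3/2}\le C|g|_3^2$ by Pollard's theorem. Hence
\[
 \tfrac12m|g|_3^3\le\ip gv=\ip yv\le C\|y\|_3\,m^{2/3}|g|_3^2 ,
\]
so $\|g\|_3\le C\|y\|_3$. The two operator norms agree by duality.

Next, with $i=\min(j,m-j)$,
\[
 \tau_j=\max_{g\in S}\frac{g(x_j)^2}{\|g\|_2^2}\le\frac2m\sum_{k<q}\phi_k(x_j)^2\le C\min\{\lambda,(\lambda/i)^{1/2}\}.
\]
Splitting the sum at $i=1/\lambda$ gives $\sum_j\tau_j^s\le C_s\lambda^{s-1}$.
\end{proof}

\begin{lemma}[Size and direction of the residual]
\label{lem:geometry}
Let $\lambda\le\lambda_0$, and write $\eta_r=d/h$ as a function of $r=e^{-\xi}$.
\begin{enumerate}
\item[(a)] If $q\xi\ge1$ and $q\tilde\xi\ge1$, then
\[
 \ip{\eta_r}{\eta_{\tilde r}}=\frac{\sqrt{(1-r^2)(1-\tilde r^2)}}{1-r\tilde r}+O\Bigl(\lambda+\frac1{q\xi}+\frac1{q\tilde\xi}\Bigr).
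\]
\item[(b)] If $q\xi\ge1$, then $\|\partial_r\eta_r\|_2\le C/(1-r)$ and $\|\partial_hd\|_2\le C$.
\item[(c)] For all $N\ge m$ we have $H\asymp h$, $\int_0^\rho\|d'\|_2\le CH$ and $\|d\|_3\le C\lambda^{1/6}H$. Also $\int_0^{1/m}\|d'\|_{3/2}\le C\lambda^{-2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a sequence $c=(c_l)_{l\ge0}$ put
\[
 f_c=\sum_lc_l\phi_{q+l},\qquad[c]^2=\sum_l(1+l/q)^6c_l^2,\qquad Jc=m^{-1/2}(\Id-\Pi)f_c .
\]
Apply Markov's inequality to the blocks of degrees $[2^iq,2^{i+1}q)$ and sum by Cauchy--Schwarz. This gives $|f_c'|_2\le Cq^2[c]$. For $g\in S$, \eqref{eq:quad} applied to $(f_c+g)^2$ now yields
\[
 m^{-1}\|f_c+g\|_2^2=\|c\|_2^2+|g|_2^2+O\{\lambda([c]^2+|g|_2^2)\}.
\]
Minimizing over $g$,
\begin{equation}
 \|Jc\|_2^2=\|c\|_2^2+O(\lambda[c]^2).
\label{eq:iso}
\end{equation}
Also $\sup f_c^2\le|f_c|_2^2+4|f_c|_2|f_c'|_2\le Cq^2[c]^2$. Interpolating between $\ell^2$ and $\ell^\infty$ and using Lemma~\ref{lem:design}, we obtain $\|Jc\|_3\le C\lambda^{1/6}[c]$.

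By Lemma~\ref{lem:legendre}, $\eta_r=-J\nu$, where $\nu_l=r^l(A_{q+l}/A_q)\,\Ee\sqrt{1-r^2V_{q+l}}$. We compare $\nu$ with the unit vector $\gamma_l=\sqrt{1-r^2}\,r^l$. Note that
\[
 1-\frac2k\le\frac{A_{k+1}^2}{A_k^2}=\frac{4k^2}{(2k+1)(2k+3)}\le1,\qquad
 \Ee(1-V_k)=\frac3{2k+3},\qquad\frac{r^2}{1-r^2}\le\frac1{2\xi}.
\]
It follows that
\[
 1-2l/q\le A_{q+l}/A_q\le\nu_l/\gamma_l\le1+(q\xi)^{-1}.
\]
The weights $\gamma_l^2$ form a geometric distribution whose $k$th moment is at most $C_k\xi^{-k}$. For $q\xi\ge1$ we therefore have $[\nu]\le C$ and $\|\nu-\gamma\|_2\le C/(q\xi)$. Polarizing \eqref{eq:iso} proves (a).

Differentiation gives $|\partial_\xi\nu_l|\le\{l+r^2/(1-r^2)\}\nu_l$. Hence $[\partial_\xi\nu]\le Cr/(1-r)$: use the moment bound if $\xi\le1$, and sum directly if $\xi>1$. By \eqref{eq:iso}, $\|\partial_\xi\eta_r\|_2\le Cr/(1-r)\le C/\xi$. Since $\partial_\xi=-r\partial_r$ and $\partial_hd=\eta_r-q^{-1}\partial_\xi\eta_r$, this proves (b).

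For (c), suppose first that $q\xi\ge1$. Then $\|\nu\|_2^2\ge(A_{2q}/A_q)^2(1-e^{-2})$ is bounded below, so $H\asymp h$ by \eqref{eq:iso}. The next two claims follow from (b) and the bound on $\|J\nu\|_3$. If $q\xi<1$, then $h\asymp\lambda^{-1/2}$. Comparison with $q\xi=1$, through the monotonicity in Proposition~\ref{prop:exact}, gives $H\ge C^{-1}\lambda^{-1/2}$. Lemmas~\ref{lem:fejer} and~\ref{lem:design} give $\int_0^{1/m}\|d'\|_t\le C\lambda^{-1/t}$ for $t=3/2,2,3$. These bounds imply all remaining claims.
\end{proof}

\begin{lemma}[A criterion for admissibility]
\label{lem:adm}
Let $\lambda\to0$. Curves whose residuals satisfy
\[
 \Ln_2=O\{\log^3(1/\lambda)\},\qquad\sup_u\|d(u)\|_3=O(\lambda^{1/7}),\qquad\Ln_{3/2}=O(\lambda^{-2/3})
\]
are admissible. In particular, so is the segment from $0$ to $a/\max(1,H)$, for any $N\ge m$.
\end{lemma}

\begin{proof}
Write $1/s=(1-\vartheta)/2+\vartheta/3$ with $0<\vartheta<1$, so that $1/s'=(1-\vartheta)/2+2\vartheta/3$. By H\"older's inequality and Lemma~\ref{lem:design},
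\[
 \sup_u\|d\|_s\le C\Ln_2^{1-\vartheta}\lambda^{\vartheta/7},\qquad
 \|\tau\|_s\Ln_{s'}\le C\lambda^{1/s'}\Ln_2^{1-\vartheta}\Ln_{3/2}^\vartheta\le C(\lambda^{1/2}\Ln_2)^{1-\vartheta}.
\]
Each term in \eqref{eq:adm} is thus bounded by a positive power of $\lambda$ times a power of $\log(1/\lambda)$. The last claim follows from Lemma~\ref{lem:geometry}(c).
\end{proof}

\section{Proof of Theorem~\ref{thm:inference} and Corollary~\ref{cor:infinite}}
\label{app:inference}

Here $\ell_\theta(x)=\theta-e^\theta x$. Conditions (R1) and (R2) hold with $I\equiv1$ and $M(x)=C(1+x)$, so $d^I=d$. The law of the process $\Lambda$ does not depend on $\theta^0\in\R^m$. Multiplying the $X_j$ by $e^{g(j)}$, with $g\in S$, shifts every $\pl_N$ by the same constant. We may therefore take the log rates to be $0$ under the limiting model and $d$ under the finite model. Steps 1 and 2 are under the limiting model, where $\sigma_j=1-X_j$ and $\pl_N-\pl_\infty=\Lambda(d)$.

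\paragraph{Step 1: localization over all population sizes.}
Put $\bar H=\log^2(1/\lambda)$, $\chi=\min(1,\bar H/H)$ and $\tilde d=\chi d$, for $\rho\in[0,1/m]$. Since $H\le C\lambda^{-1/2}$, there are $O\{\log(1/\lambda)\}$ nonempty shells $\{2^l\le H\le2^{l+1}\}$ with $l\ge0$. We have $\|\tilde d'\|_2\le2\chi\|d'\|_2$. By Lemma~\ref{lem:geometry}(c), each shell and the initial part $\{H\le1\}$ contribute at most $C\bar H$ to the $\ell^2$ length of $\tilde d$. Since $\chi$ is monotone, its $\ell^{3/2}$ length is $O(\lambda^{-2/3})$. Also $\|\tilde d\|_3\le C\lambda^{1/6}\bar H$. So $\tilde d$ is admissible by Lemma~\ref{lem:adm}, and uniformly in $\rho$
\begin{equation}
 \Lambda(\tilde d)=\ip{\tilde d}\sigma-\tfrac12\min(H,\bar H)^2+\op(1).
\label{eq:trunc}
\end{equation}

Let $U_l$ be the supremum of $|\ip d\sigma|/H$ on the $l$th shell. Then $\Ee U_l\le2^{-l}\int_{\{H\le2^{l+1}\}}\|d'\|_2\le C$. Outside an event of probability at most $C2^{-l_0}+C/\log(1/\lambda)$, we thus have $U_l\le\min(2^l,\bar H)/4$ for all $l\ge l_0$. Then \eqref{eq:trunc} gives $\Lambda(\tilde d)\le-1/4+\op(1)$ whenever $H\ge2^{l_0}$. By concavity $\Lambda(d)\le\Lambda(\tilde d)/\chi$. Since $H\asymp h$, we conclude that
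\begin{equation}
 h(m,\widehat N,q)=\Op(1).
\label{eq:tight}
\end{equation}

\paragraph{Step 2: the local process.}
Let $d_{(u)}$, $\xi_u$ and $r_{(u)}$ correspond to $N(u)$. For fixed $u>0$ we have $q\xi_u=\log(A_q\sqrt m/u)\to\infty$ and $q|\xi_u-\xi_1|=|\log u|$. The square of the main term in Lemma~\ref{lem:geometry}(a) is
\[
 1-\frac{\sinh^2\{(\xi-\tilde\xi)/2\}}{\sinh^2\{(\xi+\tilde\xi)/2\}}\ge1-\Bigl(\frac{\xi-\tilde\xi}{\xi+\tilde\xi}\Bigr)^2 .
\]
Hence $\|d_{(1)}\|_2\to1$ and $\|d_{(u)}-ud_{(1)}\|_2\to0$. By Lemma~\ref{lem:geometry}(b) this convergence is uniform on $[0,u_0]$. The same lemma shows that the derivative of $u\mapsto\ip{d_{(u)}-ud_{(1)}}\sigma$ has bounded second moment. This process is therefore asymptotically equicontinuous, and it is $\op(1)$ uniformly on $[0,u_0]$.

Now \eqref{eq:trunc} gives $\Delta_m=\ip{d_{(1)}}\sigma+\op(1)$ and \eqref{eq:process}. Since $\|d_{(1)}\|_3\to0$, Lyapunov's theorem gives $\Delta_m\Rightarrow\mathcal N(0,1)$. Integer values of $N$ become dense on the $h$ scale, because
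\[
 |\partial h/\partial N|=2qh/(m\sinh\xi)\le2\lambda h/(q\xi).
\]
Together with \eqref{eq:tight}, this proves \eqref{eq:mle}.

\paragraph{Step 3: alternatives and power.}
If $h\to h_0<\infty$, then by Theorem~\ref{thm:lan} and Step 2 the log likelihood ratio of matched laws is
\begin{equation}
 L(d)-L(0)=h_0\Delta_m-h_0^2/2+\op(1).
\label{eq:lr}
\end{equation}
Contiguity transfers \eqref{eq:process}, \eqref{eq:mle} and \eqref{eq:tight} to the finite model. Le Cam's third lemma gives $\Delta_m\Rightarrow\mathcal N(h_0,1)$. This proves part 1.

For part 2 it suffices to treat sequences with $h\to h_0\in[0,\infty]$. If $h_0<\infty$, the rejection probability follows from part 1. The upper bound follows from \eqref{eq:lr} and the Neyman--Pearson lemma for the matched pair. If $h_0=\infty$, take $\theta^0$ to be the true log rates. Then $W\ge-2\Lambda(-a)\to\infty$, by Lemma~\ref{lem:adm} and part 3 of Corollary~\ref{cor:tri}. \qed

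\paragraph{Proof of Corollary~\ref{cor:infinite}.}
For every fixed $u>0$, $r_{(u)}=\{u/(A_q\sqrt m)\}^{1/q}\to r_0$. Fix $r_1\in(r_0,1)$, with $r_1=1/e$ if $c=0$. By Lemma~\ref{lem:geometry}(b), $x\mapsto\eta_x$ extends to a uniformly Lipschitz curve on $[0,r_1]$. Precede it by the segment from $0$ to $\eta_0$. The resulting curve has $\Ln_2=O(1)$, $\ell^3$ norm $O(\lambda^{1/6})$, and $\Ln_{3/2}\le m^{1/6}\Ln_2=O(\lambda^{-2/3})$. So it is admissible, as is any fixed multiple of it. With $Z^{(m)}(x)=\ip{\eta_x}\sigma$, for each fixed real $t$,
\begin{equation}
 \Lambda(t\eta_x)=tZ^{(m)}(x)+O(t^2)+\op(1)\quad\text{uniformly on }[0,r_1].
\label{eq:ray}
\end{equation}
The process $Z^{(m)}$ is tight in $C[0,r_1]$, since its increments have variance $O\{(x-y)^2\}$. By contiguity, both facts also hold under the finite model, under which we now work.

If $c>0$, then Lemma~\ref{lem:geometry}(a), Lyapunov's theorem and Le Cam's third lemma give $Z^{(m)}(x)\Rightarrow\sqrt{1-x^2}\,F(x)$ in $C[0,r_1]$. If $c=0$, then $Z^{(m)}(0)=\Delta_m+\op(1)\Rightarrow F(0)$. In both cases $Z^*=\max_{[0,r_0]}Z^{(m)}$ converges in law to a variable with the sign of $\max_{[0,r_0]}F$. The latter has no atom, being $Z_0$ plus an independent variable. It remains to show, for each $\delta>0$, that the events $\{Z^*<-\delta,\widehat N<\infty\}$ and $\{Z^*>\delta,\widehat N=\infty\}$ have vanishing probability. The assertions in the next two paragraphs hold outside events of arbitrarily small limiting probability.

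Suppose $Z^*<-\delta$, and fix $u_0$. By equicontinuity, $Z^{(m)}<-\delta/2$ on $[0,r_{(u_0)}]$. For a small fixed $t>0$, \eqref{eq:ray} gives $\Lambda(-t\eta_x)>0$ on this interval. Concavity and $\Lambda(0)=0$ then force $\Lambda(t'\eta_x)<0$ for all $t'>0$. Thus $\pl_N<\pl_\infty$ for every finite $N\ge N(u_0)$. Taking $u_0$ large and using \eqref{eq:tight}, we get $\widehat N=\infty$.

Suppose $Z^*>\delta$. If $c=0$, then $\widehat N<\infty$ by \eqref{eq:mle}. If $c>0$, the values of $r$ at integer $N$ become dense in $[0,r_0]$. For a small fixed $\delta'>0$, one of them, say $x\le r_0-\delta'$, satisfies $Z^{(m)}(x)>\delta/2$. So $\Lambda(t\eta_x)>0$ for a small fixed $t>0$. The value of $h$ at this $N$ is $(x/r_{(1)})^q\to0$. Concavity gives $\Lambda(h\eta_x)>0$, and hence $\widehat N<\infty$.

Finally, $\Pp\{F(r_0)<0\}=\Phi(-h_0)$. If $r_0>0$, the event $\{F(r_0)<0<F(0)\}$ has positive probability, which gives the strict inequality. \qed

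\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:families}}

Put $n=N-m$. Every subsequence has a further subsequence along which $h\to h_0\in[0,\infty]$ and one of the following cases holds.

\paragraph{Case A: $\lambda\to0$.}
Here $H\asymp h$, so Proposition~\ref{prop:risk} settles $h_0=0$ and $h_0=\infty$. For $0<h_0<\infty$, the test that rejects when $\Delta_m>h_0/2$ has limiting risk $2\Phi(-h_0/2)$, by Theorem~\ref{thm:inference}. By \eqref{eq:lr}, the total variation distance of matched laws tends to $1-2\Phi(-h_0/2)$. Thus $\Rk\to2\Phi(-h_0/2)$.

\paragraph{Case B: $\lambda\to\infty$, or $\liminf\lambda>0$ and $n\to\infty$.}
Lemma~\ref{lem:fejer} gives $H\to0$, so matched laws merge and $\Rk\to1$. By concavity, $q\xi=2q\arsinh\sqrt{n/m}\ge2\arsinh\sqrt{\lambda n}$. Hence $h\le C\lambda^{-1/2}e^{-q\xi}\to0$ as well.

\paragraph{Case C: $\lambda\to\kappa\in(0,\infty)$ and $n$ is fixed.}
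Here $q\xi\to2\sqrt{\kappa n}$, so $0<h_0<\infty$. We pass to the limit in Proposition~\ref{prop:exact}. Put $t_k=k^2/m$; eventually $t_k\ge\kappa/2$ for all $k\ge q$. We have
\[
 \binom{m-1-i}{k}\Big/\binom{m-1}{k}=\prod_{l<i}\Bigl(1-\frac k{m-1-l}\Bigr)\le(1-k/m)^i .
\]
Summing the negative binomial series gives
\[
 \Gamma_k(w)\le\bar\Gamma_k(w):=\frac1{1-w}\Bigl\{1+\frac{kw}{m(1-w)}\Bigr\}^{-k-1}.
\]
Since $\log(1/w)\ge1-w$ and $(1+y)^{k+1}\ge1+k^2y^2/2$ for $y\ge0$,
\[
 \frac{\Gamma_k(w)}{\log(1/w)}\le\frac1{(1-w)^2+t_k^2w^2/2}\le C_\kappa .
\]
Fix $w\in(0,1)$ and let $t_k\to t<\infty$. The normalized terms of the negative binomial series form a distribution in $i$ with mean $O(\sqrt m)$. For $i=O(\sqrt m)$, the ratio of the product above to $(1-k/m)^i$ is $1+O(ki^2/m^2)\to1$. Hence $\Gamma_k(w)/\bar\Gamma_k(w)\to1$. By dominated convergence $c_k\to\Psi_n(t)$, and $c_k\le C_\kappa$ for all $k\ge q$.

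Next, $\omega_k\le(t_{k+1}-t_k)e^{-t_k}$, with asymptotic equality when $t_k$ is bounded. For fixed $x$, the terminating series defining $Q_k$ shows that $|Q_k(x)|\le C_x(1+t_k)^x$, and that $Q_k(x)\to\mathrm L_x(t)$ when $t_k\to t$. The sums in Proposition~\ref{prop:exact} are thus dominated Riemann sums, and
\[
 H^2\to\int_\kappa^\infty\Psi_n(t)^2e^{-t}dt\in(0,\infty),\qquad d_{m-1-x}\to d_x^* .
\]
By Proposition~\ref{prop:risk}, $\Rk$ stays away from $0$ and $1$.

Parseval's identity for Laguerre polynomials shows that the limit of $H^2$ is $\sum_x(d_x^*)^2$. So the reversed residuals converge to $d^*$ in $\ell^2$. Under the limiting model, the log likelihood ratio of matched laws is distributed as
\[
 \sum_j(1+d_j-e^{d_j})-\sum_j(e^{d_j}-1)(E_j-1).
\]
This is continuous as a map from $\ell^2$ to $L^2$, which proves \eqref{eq:nongauss}. Since $d_0^*<0$, the limit has an independent summand that is a nonzero multiple of an exponential variable. By Cram\'er's decomposition theorem it is not Gaussian.

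\medskip
In all three cases, $\Rk\to0$ exactly when $h_0=\infty$ and $\Rk\to1$ exactly when $h_0=0$. In the latter event $H\to0$. This proves the two equivalences and the merging statement. The hypothesis of part 1 excludes Case C. That of part 2 leaves only Cases B and C, and that of part 3 leaves only Case B. This proves Theorem~\ref{thm:main}.

For Corollary~\ref{cor:families}, we have just seen that $h\to0$ implies $H\to0$. Its other two hypotheses force Case A. There Lemma~\ref{lem:adm} gives admissibility, and Lemma~\ref{lem:geometry} gives $H\asymp h$, with $H\sim h$ when $h\asymp1$. \qed

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{as} A. Andresen and V. Spokoiny. Critical dimension in profile semiparametric estimation. \emph{Electron. J. Stat.} 8, 2014. arXiv:1303.4640.

\bibitem{ber} Y. Berchenko. Nuisance structure and the detection boundary for population size: how profiling can change a rate, not only a constant. arXiv:2611.04453, 2026.

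\bibitem{bo} A. Borodin and G. Olshanski. The ASEP and determinantal point processes. \emph{Comm. Math. Phys.} 353, 2017. arXiv:1608.01564.

\bibitem{chernoff} H. Chernoff. On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25:573--578, 1954.

\bibitem{cr} D. Coppersmith and T. J. Rivlin. The growth of polynomials bounded at equally spaced points. \emph{SIAM J. Math. Anal.} 23:970--983, 1992.

\bibitem{dpsz} A. Dembo, B. Poonen, Q.-M. Shao and O. Zeitouni. Random polynomials having few or no real zeros. \emph{J. Amer. Math. Soc.} 15:857--892, 2002.

\bibitem{gn} J. Gauss and T. Nagler. Asymptotics for estimating a diverging number of parameters -- with and without sparsity. arXiv:2411.17395, 2024.

\bibitem{hst} E. Hille, G. Szeg\H{o} and J. D. Tamarkin. On some generalizations of a theorem of A. Markoff. \emph{Duke Math. J.} 3:729--739, 1937.

\bibitem{huber} P. J. Huber. Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1:799--821, 1973.

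\bibitem{jm} Z. Jelinski and P. B. Moranda. Software reliability research. In \emph{Statistical Computer Performance Evaluation}, 465--484. Academic Press, 1972.

\bibitem{jr} H. Joe and N. Reid. Estimating the number of faults in a system. \emph{J. Amer. Statist. Assoc.} 80:222--226, 1985.

\bibitem{kls} R. Koekoek, P. A. Lesky and R. F. Swarttouw. \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Springer, 2010.

\bibitem{lv} B. Littlewood and J. L. Verrall. Likelihood function of a debugging model for computer software reliability. \emph{IEEE Trans. Reliab.} 30:145--148, 1981.

\bibitem{mammen} E. Mammen. Asymptotics with increasing dimension for robust regression with applications to the bootstrap. \emph{Ann. Statist.} 17:382--400, 1989.

\bibitem{meyers} N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Ann. Scuola Norm. Sup. Pisa} 17:189--206, 1963.

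\bibitem{pollard} H. Pollard. The mean convergence of orthogonal series. I. \emph{Trans. Amer. Math. Soc.} 62:387--403, 1947.

\bibitem{portnoy} S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16:356--366, 1988.

\bibitem{stein} E. M. Stein. Interpolation of linear operators. \emph{Trans. Amer. Math. Soc.} 83:482--492, 1956.

\bibitem{szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.

\bibitem{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{vanpul} M. van Pul. Asymptotic properties of a class of statistical models in software reliability. \emph{Scand. J. Statist.} 19:235--253, 1992.

\bibitem{wang} H. Wang. On the optimal estimates and comparison of Gegenbauer expansion coefficients. \emph{SIAM J. Numer. Anal.} 54, 2016. arXiv:1412.2525.

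\end{thebibliography}
}

\end{document}
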